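# Lifetime Buys with Censored Demand: A Counterexample and Matching Regret Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huh and Rusmevichientong posed the problem of learning lifetime buy decisions from sales data. We show that their gradient estimator for this problem cannot be computed from sales, and we then determine the best possible regret. Let $n$ parts become obsolete in a fixed order, with unit costs $c_1,\dots,c_n$ whose total $c$ is at most half of the margin $\pi$. Let purchases be capped at $K$, and let the number of seasons satisfy $T\ge(\pi/c)\log_2^2(n+1)$. Up to universal constants, the minimax total regret against the best fixed purchase targets is

$$K\sqrt{\pi cT}\qquad\text{and}\qquad K\sqrt{\pi T\,\max_j\,(c_j+\cdots+c_n)\ln(j+1)}$$

for i.i.d. seasons and for arbitrary demand sequences, respectively. The lower bounds hold even without censoring. The upper bounds use only sales, and need neither densities nor independence within a season. Our policies revise their purchases during the season, and their running time is polynomial in $T$ only for fixed $n$.

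## 1 Introduction

A product often outlives the parts from which it is made. Each time a part is discontinued, the manufacturer must decide how many units to buy for the rest of the product's life. When the demand distributions are known, Bradley and Guerrero (2009) show that a threshold policy is optimal.

Huh and Rusmevichientong (2011), henceforth HR, ask how to learn these thresholds over successive product generations, or seasons, from sales alone. This is the third application of their theory of sequentially convex functions. For independent demands whose densities are bounded by $M$, the theory gives a total regret of order $\sqrt T$, with a constant that contains the factor $(1+KM)^{n-1}$. We know of no other regret bound for lifetime buys with several parts.

We ask how far this guarantee can be improved, and obtain three answers.

(i) The guarantee first needs a repair. An early purchase limits all later sales, so the manager may never see whether demand would have reached a later target. No unbiased estimator of the required derivative exists, and the direct substitute can have linear regret.

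(ii) If seasons are i.i.d., the number of parts does not matter. Learning $n$ linked purchases is, up to a universal constant, exactly as hard as learning one newsvendor quantity.

(iii) If demand may change between generations, the number of parts and their order both matter. With equal costs, every policy loses a further factor of order $\sqrt{\ln n}$, and this factor can be attained.

Statements (ii) and (iii) hold under the conditions on $c$ and $T$ in Theorem 2.1. To attain the lower bounds, we optimize over the total procurement of each part, viewed as a function of earlier demand. Sales do reveal a gradient in these variables.

Section 2 gives the model, the main theorem and the counterexample. Section 3 proves the lower bounds. Section 4 develops a general learning method, which Sections 5 and 6 apply to the two demand models. Section 7 concludes. Earlier work is discussed in the section to which it is relevant.

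## 2 Preliminaries: Lifetime Buys and an Unobservable Gradient

### 2.1 Model and Main Result

We number the parts in order of obsolescence, which reverses the numbering in HR. Period $j$ of a season starts when part $j$ is discontinued. Part $j$ costs $c_j\ge0$, with $c_n>0$, and the margin before part costs is $\pi$. Write

$$\bar c_j=c_j+\cdots+c_n,\qquad c=\bar c_1\le\pi,\qquad \pi_j=\pi-\sum_{i>j}c_i,\qquad W=\max_{1\le j\le n}\bar c_j\ln(j+1).$$

Let $d=(d_1,\dots,d_n)\ge 0$ be the demands in a season, and let $x_1=K$. Period $j$ has three steps.

1. The manager buys $q_j\in[0,x_j]$ units of part $j$.
2. She observes the sales $s_j=\min\{q_j,d_j\}$. Each sale earns $\pi_j$, because parts still in production are bought as needed.
3. The obsolete parts that remain suffice for $x_{j+1}=q_j-s_j$ products.

The season's profit is $\sum_j(\pi_js_j-c_jq_j)$. The *target policy* $y\in[0,K]^n$ buys $q_j=\min\{y_j,x_j\}$, and we denote its profit by $\Pi(y,d)$. For $n=2$, this is the model in Section 6 of HR.

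Let $A_j=d_1+\cdots+d_{j-1}$, and let $Q_j=q_j+s_1+\cdots+s_{j-1}$ be the total procurement of part $j$. Then $K\ge Q_1\ge\cdots\ge Q_n$, and induction gives $s_1+\cdots+s_j=\min\{Q_j,A_{j+1}\}$. The profit therefore equals

$$\pi\min\{Q_n,A_{n+1}\}-\sum_jc_jQ_j.\tag{1}$$

Under a target policy, $Q_j=\min\{Q_{j-1},y_j+A_j\}$, with $Q_0=K$. Hence $Q_j$ equals

$$C_j(y)=\min_{i\le j}\,(y_i+A_i).\tag{2}$$

Replacing $y_j$ by $\min_{i\le j}y_i$ does not change (2), so it suffices to compete with nonincreasing $y$.

A learning policy knows $T$ and the costs, chooses each purchase from earlier sales, and may randomize. If it earns $\Pi^t$ in season $t$, its *regret* is

$$\max_y\ \mathbb E\sum_{t=1}^T\big(\Pi(y,d^t)-\Pi^t\big).$$

Let $\mathcal R^{\rm iid}_T$ be the minimax regret when the vectors $d^1,\dots,d^T$ are i.i.d. with an arbitrary law. Let $\mathcal R^{\rm arb}_T$ be the minimax regret over all demand sequences.

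**Theorem 2.1 (Minimax Regret).** *Suppose that $c\le\pi/2$. For all $n$ and $T$,*

$$\tfrac1{128}K\min\{cT,\sqrt{\pi cT}\}\ \le\ \mathcal R^{\rm iid}_T\ \le\ 150K\min\{cT,\sqrt{\pi cT}\}.$$

*If also $T\ge(\pi/c)\log_2^2(n+1)$, then*

$$\tfrac1{160}K\sqrt{\pi WT}\ \le\ \mathcal R^{\rm arb}_T\ \le\ 150K\sqrt{\pi WT}.$$

*Both upper bounds hold for every $c\le\pi$ and every $T$.*

**Dependence on Problem Parameters.** With equal costs, $W$ is of order $c\ln(n+1)$. If $c_j$ is proportional to $2^{-j}$, then $W$ is of order $c$. If the same parts become obsolete in reverse order, $W$ is again of order $c\ln(n+1)$. Changing demand is thus most costly when the expensive parts are discontinued late. We have not optimized the numerical constants.

### 2.2 A Counterexample

Let $n=2$. The algorithm of HR moves the last target along an unbiased estimate of

$$\pi\Pr\{d_2\ge y_2\}-c_2,\tag{3}$$

and their Theorem 6.1 asserts that sales provide such an estimate. However, sales do not determine $\mathbf 1\{d_2\ge y_2\}$ when the leftover $x_2$ is below $y_2$ and sells out. The next proposition is proved in Appendix A.

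**Proposition 2.2 (Failure of the Estimator).** *Let the seasons be i.i.d., and let $d_1$ and $d_2$ be independent with bounded densities.*

*(a) There are two such instances and a target vector at which every function of the sales, used as an estimator of (3), has bias at least $\pi/2$ in absolute value in one of the instances.*

*(b) Suppose that the optimal target vector $y^*$ is unique, that $0<y_2^*<K$, and that $\Pr\{x_2<y_2^*\}>0$ under $y^*$. Update the last target by projected ascent along $\pi\mathbf 1\{s_2\ge y_2\}-c_2$, with step sizes proportional to $1/\sqrt t$. Then the regret is $\Omega(T)$, for every starting point and every rule for the first target.*

Part (b) applies, for example, to uniform demands on $[0,1]$ with $\pi=1$, $c_1=c_2=1/4$ and $K=2$. The proposition does not affect the sequential convexity proved by HR, or their other two applications.

From now on we scale money and quantities so that $\pi=K=1$.

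## 3 A Lower Bound for Every Policy

Ben-David et al. (2009) prove lower bounds for online classification by hiding one bit in each block of rounds. We use their block scheme, and the task is to make a single target vector encode many bits.

Our encoding uses timing. A cap imposed just before a sale reduces all later procurement, whereas the same cap imposed just after the sale does not. The position of one cap can therefore be tested by binary search. Random demand surges offset the cost of postponing the cap.

### 3.1 Main Result

**Theorem 3.1 (Lower Bound).** *Suppose that $c\le1/2$. Fix $\ell\in\{1,\dots,n\}$ and a positive integer $B\le\min\{T,\max\{1,\log_2\ell\}\}$. For every policy, even one that observes all past demands, some demand process forces a regret of at least*

$$\tfrac1{128}\min\big\{\bar c_\ell T,\ \sqrt{\bar c_\ell BT}\big\}.$$

*In this process all demands are independent, and the law of a season is constant on each of $B$ consecutive blocks.*

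Taking $\ell=B=1$ gives the first lower bound in Theorem 2.1.

For the second, let $\ell$ attain $W$, and let $B=\max\{1,\lfloor\log_2\ell\rfloor\}$. Then $\ln(\ell+1)/\ln4\le B\le\log_2(n+1)$. Since $W\ge c\ln2$, we have $\bar c_\ell\ge c/\log_2(n+1)$, and the condition on $T$ gives $\bar c_\ell T\ge B$. The regret is thus at least $\sqrt{WT}/160$. By averaging, some deterministic sequence forces at least as much.

### 3.2 Proof of Theorem 3.1

Put $\gamma=\bar c_\ell$ and $\varepsilon=\frac18\min\{1,\sqrt{B/(\gamma T)}\}$. Divide the seasons into $B$ blocks of length at most $\lceil T/B\rceil$, and draw independent uniform signs $\sigma_1,\dots,\sigma_B$. Assume first that $\ell\ge2$.

*The benchmark.* Start with the interval $\{1,\dots,2^B\}$. For $i=1,\dots,B$, let $v_i$ be the largest point in the lower half of the current interval. Keep the upper half if $\sigma_i=1$, and the lower half otherwise. Each $v_i$ is less than $\ell$, and the one remaining point $u$ satisfies $v_i<u$ exactly when $\sigma_i=1$. Set $y_j=1$ for $j<u$, and $y_j=1/2$ for $j\ge u$.

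*The demands.* In each season of block $i$, let

$$d_j=\xi_j+\tfrac12\mathbf 1\{j=v_i\}\quad(j<\ell),\qquad d_j=0\quad(\ell\le j<n),\qquad d_n=\tfrac12\zeta.$$

Here $\xi_j$ and $\zeta$ are independent Bernoulli variables with means $c_j/\pi_j$ and $\gamma(1+\sigma_i\varepsilon)$. A *surge* $\xi_j=1$ exhausts the stock. Since $\pi_j-c_j=\pi_{j-1}$, the probability of no surge before period $j\le\ell$ is $\pi_0/\pi_{j-1}$. In particular, the event $N$ that the season has no surge has probability at least $\pi_0\ge1/2$.

*Expected profits.* Fix the signs, and consider any policy in a season of block $i$.

- A period $j<\ell$ with $j\ne v_i$ has expected profit $\mathbb E[(\pi_j\xi_j-c_j)q_j]=0$.
- Period $j=v_i$ has expected profit $\pi_{j-1}\mathbb E\min\{q_j,1/2\}$. This is at most $\pi_0/2$, because $q_j=0$ after a surge. The benchmark attains this bound.
- Let $a=\min\{q_n,1/2\}$, which vanishes outside $N$. Since $q_j\ge q_n$, periods $\ell,\dots,n$ together earn at most $(\zeta-\gamma)a$, whose mean is $\sigma_i\varepsilon\gamma\,\mathbb Ea$.

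On $N$, the benchmark carries $1/2$ unit through periods $\ell,\dots,n$ if $v_i<u$, and nothing otherwise. The expected regret in the season is therefore at least

$$\varepsilon\gamma\,\Pr(N)\ \mathbb E\Big[\big|a-\tfrac12\mathbf 1\{\sigma_i=1\}\big|\ \Big|\ N\Big].\tag{4}$$

*Information.* Condition on $\sigma_1,\dots,\sigma_{i-1}$ and on $N$. Among the variables that determine $a$, only the earlier values of $\zeta$ in block $i$ have a law that depends on $\sigma_i$. There are at most $T/B$ of them.

The relative entropy between Bernoulli laws with means $p$ and $q$ is at most $(p-q)^2/(q(1-q))$. Each of these values thus contributes at most $16\gamma\varepsilon^2$, for a total of at most $1/4$. By Pinsker's inequality, the two laws of $a$ are within $1/2$ in total variation.

Since $0\le a\le 1/2$, the conditional expectation in (4), averaged over $\sigma_i$, is at least $\frac14(1-\frac12)=\frac18$. The total regret, averaged over the signs, is then at least $\varepsilon\gamma T/16$. Some choice of signs gives at least this value.

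If $\ell=1$, then $B=1$, and only the last period has demand. The same argument applies with the benchmark $y_j=\frac12\mathbf 1\{\sigma_1=1\}$ for all $j$. ∎

## 4 A General Method for Learning from Sales

In the newsvendor problem, the stockout indicator reveals a gradient (Huh and Rusmevichientong, 2009). We extend this observation to lifetime buys by enlarging the decision space.

A *plan* is a map $P$ from demand vectors to $\mathbb R^n$ whose $j$th coordinate depends only on $d_1,\dots,d_{j-1}$. Each $C(y)$ is a plan, and so is any linear combination of plans.

To *execute* $P$, set $P_0=1$ and $\mu_j=\min_{0\le i\le j}P_i$. Buy $q_j=(\mu_j-A_j)^+$ up to and including the first period $\tau$ with $s_\tau=q_\tau$, and buy nothing afterwards. For $j\le\tau$, all earlier demands have been observed and $x_j=\mu_{j-1}-A_j$, so this rule is feasible.

If $\tau$ exists, choose $b\in\{0,\dots,\tau\}$ with $P_b=\mu_\tau$, and define

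$$g_j=\pi_\tau\mathbf 1\{j=b\}-c_j\mathbf 1\{j\le\tau\},\qquad j=1,\dots,n.$$

Otherwise, define $g_j=-c_j$. The following lemma is proved in Appendix B.

**Lemma 4.1 (A Gradient from Sales).** *The sales determine $\langle g,P'(d)\rangle$ for every plan $P'$. Moreover, the profit $\hat\Pi$ from executing $P$ satisfies, for every $y$,*

$$\Pi(y,d)-\hat\Pi\le\langle g,\,C(y)-P\rangle.$$

We build plans from a finite indexed family $\Phi$ of *corrections*. A correction $\phi$ is a plan with three attached numbers $R_\phi>0$, $U_\phi>0$ and $H_\phi\ge1$, such that $-R_\phi\le\phi_j\le0$ for all $j$ and all demands. We write $\mathbf 1$ for the constant plan $(1,\dots,1)$.

Adding separately learned increments follows the chaining method of Gaillard and Gerchinovitz (2015). Our weight update is an unnormalized form of the Prod rule of Cesa-Bianchi et al. (2007). The use of a one-sided bound to control the second-order term is close to an idea of Han et al. (2020) for auctions.

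> **Weighted Plan Correction**
>
> **Input:** A family $\Phi$ of corrections.
>
> **Initialization:** Let $\eta_\phi=\sqrt{H_\phi/(2R_\phi U_\phi)}$. Set $\theta^1_\phi=e^{-H_\phi}$ if $\eta_\phi R_\phi\le1/2$, and $\theta^1_\phi=0$ otherwise.
>
> **Description:** In season $t$, execute $P^t=\mathbf 1+\sum_\phi\theta^t_\phi\,\phi$, compute $g^t$, and set
> $$\theta^{t+1}_\phi=\theta^t_\phi\big(1+\eta_\phi\langle g^t,\phi(d^t)\rangle\big).$$

For a nonpositive plan $\phi$, let $X_\phi=\sum_t\sum_jc_j|\phi_j(d^t)|$, where $t$ ranges over the seasons in which the algorithm is run. This is the purchasing cost that $\phi$ removes.

**Theorem 4.2 (Regret of Weighted Plan Correction).** *Fix $y$ and a subfamily $\Phi_y\subseteq\Phi$ such that the remainder $\rho=C(y)-\mathbf 1-\sum_{\phi\in\Phi_y}\phi$ is nonpositive. For every demand sequence,*

$$\sum_t\big(\Pi(y,d^t)-\Pi^t\big)\le X_\rho+\sum_{\phi\in\Phi}e^{-H_\phi}\sqrt{2R_\phi U_\phi}+\sum_{\phi\in\Phi_y}\Big(1+\frac{X_\phi}{U_\phi}\Big)\sqrt{2R_\phi U_\phi H_\phi}.\tag{5}$$

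*Proof.* Fix $\phi$, omit its subscript, and put $a_t=\langle g^t,\phi(d^t)\rangle$. The form of $g^t$ gives $|a_t|\le R$ and $\sum_ta_t^+\le X$. We claim that

$$-\sum_t\theta^ta_t\le e^{-H}\sqrt{2RU},\tag{6}$$

$$\sum_t(1-\theta^t)a_t\le e^{-H}\sqrt{2RU}+(1+X/U)\sqrt{2RUH}.\tag{7}$$

If $\eta R>1/2$, then $\theta^t=0$ and $U<\sqrt{2RUH}$, so both claims hold.

Otherwise, the weights stay positive and $\sum_t\theta^ta_t=(\theta^{T+1}-\theta^1)/\eta$. Since $1/\eta\le\sqrt{2RU}$, this proves (6). It also proves (7) when $\sum_ta_t\le0$.

When $\sum_ta_t>0$, we have $\sum_ta_t^2\le R\sum_t|a_t|\le2RX$. Using $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, we obtain

$$\theta^{T+1}\ge\ln\theta^{T+1}\ge-H+\eta\sum_ta_t-2\eta^2RX.$$

Hence $\sum_t(1-\theta^t)a_t\le\theta^1/\eta+H/\eta+2\eta RX$, which gives (7).

Finally, apply Lemma 4.1 to

$$C(y)-P^t=\rho+\sum_{\phi\in\Phi_y}(1-\theta_\phi^t)\phi-\sum_{\phi\notin\Phi_y}\theta_\phi^t\phi,$$

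and use (6), (7) and $\sum_t\langle g^t,\rho(d^t)\rangle\le X_\rho$. ∎

Both applications use the following rounding. Let $L=\lceil\log_2\sqrt T\rceil$, and let $y^{[k]}$ be $y$ rounded up to positive multiples of $2^{-k}$. Then $y^{[0]}=\mathbf 1$, the vector $y^{[k]}$ determines $y^{[k-1]}$, and (2) gives, coordinatewise,

$$0\le C(y^{[k-1]})-C(y^{[k]})\le2^{-k},\qquad 0\le C(y^{[k]})-C(y)\le2^{-k}.\tag{8}$$

## 5 Application I: Arbitrary Demand Sequences

For a single newsvendor facing arbitrary discrete demand, Lugosi et al. (2017) show that censoring costs at most logarithmic factors in regret. With several parts, the profit is no longer concave in the targets.

### 5.1 Main Result

**Theorem 5.1 (Arbitrary Demand).** *A deterministic policy that observes only sales has regret at most $150\sqrt{WT}$ on every demand sequence.*

Specifying a cap in period $j$ takes about $\ln(j+1)$ units of information, while the cap can save at most $\bar c_j$ per unit of stock. We balance the two by grouping the periods according to $\bar c_j$.

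### 5.2 Proof of Theorem 5.1

*Grouping the periods.* Let $n_{-1}=0$ and $n_r=\max\{j:\bar c_j>4^{-r-1}c\}$ for $r\ge0$. Put $\lambda=W/c\ge\ln2$. Then

$$\sum_{j>n_{r-1}}c_j\le4^{-r}c,\qquad \ln(n_r+1)\le4^{r+1}\lambda.\tag{9}$$

For nonincreasing $y$, set $y_0=C_0(y)=1$ and $A_0=0$. Define $h_r=y_{n_{r-1}}-y_{n_r}$ and the plan

$$F_r(y)_j=C_{\min\{j,n_r\}}(y)-C_{\min\{j,n_{r-1}\}}(y).$$

We have $C(y)=\mathbf 1+\sum_rF_r(y)$ and $\sum_rh_r\le1$. By (2), $0\le C_i(y)-C_j(y)\le y_i-y_j$ whenever $i\le j$. Thus $-h_r\le F_r(y)\le0$, and $F_r(y)_j=0$ for $j\le n_{r-1}$.

*The corrections.* Define, coordinatewise,

$$F_r^k=\min\{0,\ F_r(y^{[k]})+2^{-k}\},\qquad \phi_{r,k}=F_r^k-F_r^{k-1}\quad(1\le k\le L).$$

By (8), $F_r(y^{[k]})$ is within $2^{-k}$ of both $F_r(y^{[k-1]})$ and $F_r(y)$. It follows that

$$-2^{1-k}\le\phi_{r,k}\le0,\qquad -2^{1-L}\le F_r(y)-F_r^L\le0.\tag{10}$$

If $h_r\le2^{-k}$, then $y^{[k]}$ falls by at most $2^{-k}$ between $n_{r-1}$ and $n_r$, so $F_r^k=0$. Hence $F_r^0=0$, and $\phi_{r,k}=0$ unless $2^kh_r>1$.

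The plan $\phi_{r,k}$ is determined by the nonnegative integers $\nu_j=2^k(y^{[k]}_{j-1}-y^{[k]}_j)$, for $1\le j\le n_r$. Let $\Phi$ contain one correction for each $r$ with $n_r>n_{r-1}$, each $k\in\{1,\dots,L\}$, and each possible $\nu$. Attach the numbers

$$R=2^{1-k},\qquad U=2^{1-k}4^{-r}cT,\qquad H=1+2\sum_{j\le n_r}\nu_j\ln(j+1).$$

By (9) and (10), $X_\phi\le U_\phi$. Let $\Phi_y$ consist of the corrections generated by $y$ that have $2^kh_r>1$.

*The first two terms of (5).* The remainder $\rho=\sum_r(F_r(y)-F_r^L)$ is nonpositive, and

$$X_\rho\le\tfrac83\,2^{-L}cT\le3\sqrt{cT}.$$

For fixed $r$ and $k$,

$$\sum_\nu e^{-H}\le e^{-1}\prod_{j\ge1}\big(1-(j+1)^{-2}\big)^{-1}=2/e<1.$$

The second term is therefore at most $\sum_{r\ge0,\,k\ge1}\sqrt2\,2^{1-k-r}\sqrt{cT}\le6\sqrt{cT}$.

*The third term.* Let $\tilde h_r=\sum_{i\le r}4^{i-r}h_i$, so that $h_r\le\tilde h_r$ and $\sum_r\tilde h_r\le4/3$. The $\nu_j$ with $n_{i-1}<j\le n_i$ sum to at most $2^kh_i+1$. When $2^kh_r>1$, (9) therefore gives

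$$H\le1+8\lambda4^r\big(2^k\tilde h_r+\tfrac43\big)\le21\lambda\,4^r2^k\tilde h_r.$$

This correction contributes at most $2\sqrt{2RUH}\le26\cdot2^{-k/2}\sqrt{WT\tilde h_r}$. The sum of $2^{-k/2}$ over those $k$ with $2^kh_r>1$ is at most $3.5\sqrt{h_r}$. The third term is thus at most

$$91\sqrt{WT}\sum_r\tilde h_r\le122\sqrt{WT}.$$

Since $9\sqrt{cT}\le11\sqrt{WT}$, the theorem follows. ∎

## 6 Application II: Identically Distributed Seasons

The closest results concern inventory systems that can be replenished in every period. Chen et al. (2024) obtain policy gradient bounds that are polynomial in the number of periods. Xie et al. (2024) show that, with uncensored data, the normalized estimation error of base-stock policies does not grow with the number of periods. Qin et al. (2026) establish information limits for offline learning. For independent censored demands, Han et al. (2026) obtain an online regret that is optimal up to logarithmic and burn-in terms.

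The next theorem gives a lifetime buy counterpart of the horizon-free bound of Xie et al. It holds online and under censoring, and it has no logarithmic factor or burn-in term.

### 6.1 Main Result

**Theorem 6.1 (I.I.D. Seasons).** *If $d^1,\dots,d^T$ are i.i.d. with any law, a policy that observes only sales has regret at most $150\sqrt{cT}$.*

By (1), the target policy $y=\mathbf 1$ loses at most $c$ per season against any other target policy. This observation and Theorems 5.1 and 6.1 give the upper bounds in Theorem 2.1.

### 6.2 Proof of Theorem 6.1

We use a few fully stocked seasons to select the periods in which targets may fall. Building a finite set of experts from earlier samples is an idea that also appears in Lazaric and Munos (2009).

Let $\bar A_j=\min\{A_j,1\}$. A season run with $y=\mathbf 1$ reveals every $\bar A_j$. For a positive integer $m$, say that a season has a *crossing* in period $j$ if $\lfloor m\bar A_{j+1}\rfloor>\lfloor m\bar A_j\rfloor$. Let $J(m)$ consist of

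- the periods $1$ and $n$;
- all crossings of the first $m$ seasons;
- all $j$ with $\lfloor m(c_1+\cdots+c_j)/c\rfloor>\lfloor m(c_1+\cdots+c_{j-1})/c\rfloor$.

Then $|J(m)|\le m^2+m+2$. To *delay* a nonincreasing vector $y$ to a set $J$, replace each $y_j$ by $y_i$, where $i$ is the largest element of $J$ with $i\le j$. This can only raise the targets. The next lemma, proved in Appendix C, bounds the extra cost.

**Lemma 6.2 (Cost of Delay).** *Fix a nonincreasing $y$, and let $y'$ be its delay to $J(m)$. In any season after the first $m$,*

$$\mathbb E\sum_jc_j\big(C_j(y')-C_j(y)\big)\le3c/m,$$

*where the expectation includes the seasons that define $J(m)$.*

*The policy.* Use $y=\mathbf 1$ in the first $2^L\le T$ seasons. This costs at most $2c\sqrt T$ in regret. For $0\le k\le L$, put $m_k=\min\{4^k,2^L\}$ and $J_k=J(m_k)$. These sets are nested, because each $m_k$ divides the next.

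Let $Y^{k,l}$ be the delay of $y^{[k]}$ to $J_l$. For $1\le k\le L$, define

$$\phi_k=C(Y^{k,k})-C(Y^{k-1,k}),\qquad \psi_k=C(Y^{k-1,k})-C(Y^{k-1,k-1}).$$

Then $-2^{-k}\le\phi_k\le0$ and $-1\le\psi_k\le0$.

Both plans are determined by $Y^{k,k}$. That vector is in turn determined by how many elements of $J_k$ carry each of its $2^k$ possible values. The number of possibilities is at most $(|J_k|+1)^{2^k}\le e^{H_k}$, where $H_k=4k2^k$.

Include both corrections in $\Phi$ for every $k$ and every possibility, with $H=H_k$ and

$$(R,U)=(2^{-k},\,2^{-k}cT)\ \text{ for }\phi_k,\qquad (R,U)=(1,\,12\cdot4^{-k}cT)\ \text{ for }\psi_k.$$

Run Weighted Plan Correction in the remaining seasons.

*The regret.* Fix $y$, and let $\Phi_y$ consist of the corrections that it generates. They telescope, leaving $\rho=C(y)-C(Y^{L,L})\le0$. By (8) and Lemma 6.2,

$$\mathbb EX_\rho\le4cT2^{-L}\le4c\sqrt T.$$

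We next check that $\mathbb EX\le U$ throughout $\Phi_y$. This is immediate for $\phi_k$. If $m_{k-1}=2^L$, then $\psi_k=0$. Otherwise $m_{k-1}=4^{k-1}$, and

$$|\psi_k|\le C(Y^{k-1,k-1})-C(y^{[k-1]}),$$

so Lemma 6.2 gives $\mathbb EX_{\psi_k}\le12\cdot4^{-k}cT$.

The expectation of the last two terms of (5) is therefore at most

$$\sqrt2\,(1+\sqrt{12})\sqrt{cT}\sum_{k\ge1}2^{-k}\big(1+2\sqrt{H_k}\big)\le121\sqrt{cT},$$

where we used $\sum_{k\ge1}\sqrt k\,2^{-k/2}\le4.5$. Adding $6c\sqrt T\le6\sqrt{cT}$ completes the proof. ∎

### 6.3 Running Time

Both policies maintain $T^{O(n)}$ weights. The following reduction, proved in Appendix D, indicates that polynomial time is out of reach when periods may be dependent.

**Proposition 6.3.** *Suppose that a policy runs in time polynomial in $n$ and $T$, and has regret $O(\pi Kn^\alpha T^{1-\beta})$ for all costs and all i.i.d. seasons, where $\alpha,\beta>0$ are constants. Then, for any distribution of labeled points in $\{0,1\}^m$, one can learn in time polynomial in $m$ and $1/\epsilon$ a randomized classifier whose expected error exceeds that of the best monotone conjunction by at most $\epsilon$.*

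Daniely and Shalev-Shwartz (2016) show that agnostic learning of conjunctions is hard, under an assumption on the difficulty of refuting random satisfiability formulas.

## 7 Conclusion

Sales do not supply the gradient that sequential convexity requires in the lifetime buy problem. They nevertheless support minimax regret of the same order as full demand data, under the conditions of Theorem 2.1. The exponential factor in the number of parts disappears for i.i.d. seasons. For changing demand, it is replaced by the unavoidable factor $\sqrt{W/c}$.

Two questions remain open. We have not determined the dependence on $\pi-c$ when the parts absorb almost the whole margin. We also do not know whether a policy that runs in time polynomial in $n$ can attain the i.i.d. rate when the periods are independent.

## Appendices

### A Proof of Proposition 2.2

(a) Take $K=6$ and $y=(3,2)$, and let $d_1$ be uniform on $(2,3)$. Let $d_2$ be uniform on $(1,2)$ in one instance, and on $(2,3)$ in the other. The sales are $(d_1,3-d_1)$ in both. Yet (3) equals $-c_2$ in the first instance and $\pi-c_2$ in the second.

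(b) By concavity and independence, a maximizer of the last period's newsvendor profit is an optimal last target for every first target. Uniqueness and $0<y_2^*<K$ thus give $\pi\Pr\{d_2\ge y_2^*\}=c_2$.

Let $G(y)$ be the mean update direction at $y$. Then

$$G(y^*)=\pi\Pr\{x_2\ge y_2^*\}\Pr\{d_2\ge y_2^*\}-c_2=-c_2\Pr\{x_2<y_2^*\}<0.$$

The function $\chi(y)=-y_2G(y)$ is bounded, and it is continuous and positive at $y^*$. The optimality gap $\Delta(y)$ is continuous and vanishes only at $y^*$. By compactness, there is $\Lambda>0$ such that $\chi(y)\ge\chi(y^*)/2-\Lambda\Delta(y)$ for all $y$.

With step size $\epsilon_t$, projection onto $[0,K]$ gives

$$\mathbb E(y_2^{t+1})^2\le\mathbb E(y_2^t)^2-2\epsilon_t\,\mathbb E\chi(y^t)+\epsilon_t^2\pi^2.$$

Dividing by $2\epsilon_t$ and summing yields $\sum_t\mathbb E\chi(y^t)\le O(\sqrt T)$. Hence

$$\Lambda\sum_t\mathbb E\Delta(y^t)\ge T\chi(y^*)/2-O(\sqrt T).\qquad∎$$

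### B Proof of Lemma 4.1

If $\tau$ does not exist, all demands are observed, and

$$\hat\Pi=A_{n+1}-\sum_jc_j\mu_j\ge A_{n+1}-\sum_jc_jP_j.$$

By (1), $\Pi(y,d)\le A_{n+1}-\sum_jc_jC_j(y)$, and the claim follows.

Suppose that $\tau$ exists. Then $g_j=0$ for $j>\tau$. The first $\tau$ coordinates of any plan depend only on $d_1,\dots,d_{\tau-1}$, which are observed. This proves the first assertion.

Next, $Q_j=\mu_j$ for $j<\tau$. Total sales, and every $Q_j$ with $j\ge\tau$, equal $\max\{\mu_\tau,A_\tau\}$. Since $\pi_\tau\ge c_\tau$, (1) gives

$$\hat\Pi\ \ge\ \pi_\tau\mu_\tau-\sum_{j\le\tau}c_j\mu_j\ \ge\ \pi_\tau P_b-\sum_{j\le\tau}c_jP_j.$$

Let $S$ be the total sales under $y$, and put $C_0(y)=1$. Since $S\le C_j(y)$ for every $j\ge0$,

$$\Pi(y,d)\ \le\ \pi_\tau S-\sum_{j\le\tau}c_jC_j(y)\ \le\ \pi_\tau C_b(y)-\sum_{j\le\tau}c_jC_j(y).$$

Subtracting proves the lemma. When $b=0$, the two leading terms cancel. ∎

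### C Proof of Lemma 6.2

Since $y_1\le1$, formula (2) is unchanged when $A$ is replaced by $\bar A$. Let $i^+$ be the smallest element of $J(m)$ that is at least $i$. Call $i$ *exposed* if $\bar A_{i^+}-\bar A_i\ge1/m$ in the new season. Put $u_i=y_{i-1}-y_i\ge0$ for $i\ge2$, so that $\sum_iu_i\le1$. We claim that

$$C_j(y')-C_j(y)\le\frac1m+\sum_iu_i\big(\mathbf 1\{i\text{ is exposed}\}+\mathbf 1\{i\le j<i^+\}\big).\tag{11}$$

Let $p\le j$ attain the minimum that defines $C_j(y)$. There are two cases.

- Suppose that $p^+\le j$ and $p$ is not exposed. Then $C_j(y')\le y_{p^+}+\bar A_{p^+}\le y_p+\bar A_p+1/m$, which gives (11).
- Otherwise $p\notin J(m)$. Let $a$ be the last element of $J(m)$ before $p$. Then $C_j(y')\le y_a+\bar A_a$, so the left side of (11) is at most $y_a-y_p=\sum_{a<i\le p}u_i$. Every such $i$ has $i^+=p^+$. It is therefore exposed if $p$ is exposed, and it satisfies $i\le j<i^+$ if $p^+>j$. This again gives (11).

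If $i$ is exposed, the new season has a crossing in $\{i,\dots,i^+-1\}$, where none of the first $m$ seasons has one. Its first crossing from period $i$ onward is then strictly the earliest among $m+1$ exchangeable seasons. This event has probability at most $1/(m+1)$.

Finally, the definition of $J(m)$ gives $\sum_{i\le j<i^+}c_j\le c/m$. Multiplying (11) by $c_j$, summing and taking expectations yields at most $c/m+c/(m+1)+c/m\le3c/m$. ∎

### D Proof of Proposition 6.3

Take $n=m+2$, $K=m+1$, $\pi=1$ and $c_n=1/2$, with all other costs zero. Encode a point $w\in\{0,1\}^m$ with label $\omega\in\{0,1\}$ by the nondecreasing cumulative demands

$$A_1=0,\qquad A_{i+1}=i-1+w_i\quad(1\le i\le m),\qquad A_n=m,\qquad A_{n+1}=m+\omega.$$

For any policy, $h=(Q_n-m)^+\in[0,1]$ is chosen before $\omega$ is seen. By (1), the profit is at most $m/2+h(\omega-\frac12)$, with equality when $Q_n\ge m$.

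Given $I\subseteq\{1,\dots,m\}$, set $y_{i+1}=m-i+1$ for $i\in I$, and set all other targets to $K$. Then (2) gives $Q_n=m+\prod_{i\in I}w_i$. Every monotone conjunction is thus the function $h$ of a target policy.

A classifier that predicts $1$ with probability $h$ errs with probability $\omega-2h(\omega-\frac12)$. Its excess error over the best conjunction is therefore at most twice the expected regret in that season.

Run the policy on encoded samples up to a uniformly random season, and use its function $h$ in that season as the classifier. The expected excess error is $O(n^{\alpha+1}T^{-\beta})$. This is at most $\epsilon$ for some $T$ polynomial in $m$ and $1/\epsilon$. ∎
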